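\documentclass[letterpaper]{article}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{algorithm,algorithmic,xspace,amsmath,amssymb,amsthm,booktabs,enumitem}

\newcommand{\relay}{\textsc{Relay}\xspace}
\newcommand{\offer}{\textsc{Offer}\xspace}
\newcommand{\rmulti}{\textsc{RelayMulti}\xspace}
\newcommand{\rsingle}{\textsc{RelaySingle}\xspace}
\newcommand{\DG}{\mathrm{DG}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\wmin}{w_{\min}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{problem}{Problem}

\begin{document}

\title{Non-Monotone Submodular Cover in a Stream\\ with Asymptotically Optimal Memory and Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Submodular Cover (SC) asks for a cheapest set on which a non-negative submodular function $f$, not necessarily monotone, reaches a threshold $\tau$. Polynomially many queries cannot guarantee any constant fraction of $\tau$ above $1/2$. The streaming algorithm of Crawford reaches $(1-\epsilon)\tau/2$ with cost and memory $O(\OPT/\epsilon^2)$ in $O(\ln(k)/\epsilon)$ passes, where $k$ is the optimal cost $\OPT$ in units of the cheapest element. Later offline algorithms lower the cost to $O(\OPT/\epsilon)$.
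We remove $\epsilon$ from both the cost and the memory. Our algorithm is deterministic, returns a set of cost at most $50\,\OPT$, and stores elements of total cost at most $55\,\OPT$. It reaches $\tau/2$ itself in $O(\ln k)$ passes. For fixed $\epsilon>0$, it reaches $(1-\epsilon)\tau/2$ in $(1+o(1))\ln k/\ln\ln k$ passes with linearly many queries per pass. We prove that this number of passes is optimal for memory $O(\OPT)$, including the leading constant. The main tool is a single pass algorithm for knapsack constrained maximization that attains the ratio $1/2$ with memory linear in the budget.
\end{abstract}

\section{Introduction}
Summaries that penalize redundancy \citep{tschiatschek}, revenue in a social network \citep{hartline}, and cuts in a graph are all measured by set functions that have diminishing returns and can decrease when an element is added. Let $U$ be a universe of $n$ elements. A function $f:2^U\to\mathbb{R}$ is \textit{submodular} if $f(X\cup\{u\})-f(X)\geq f(Y\cup\{u\})-f(Y)$ whenever $X\subseteq Y$ and $u\notin Y$. It is \textit{monotone} if none of these differences is negative. We study the Submodular Cover problem without assuming monotonicity.

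\begin{problem}[SC]
The input is a value oracle for a submodular $f:2^U\to\mathbb{R}_{\geq0}$, costs $w:U\to\mathbb{R}_{>0}$, and a threshold $\tau\leq\max_Xf(X)$. The task is to minimize $\sum_{u\in X}w(u)$ subject to $f(X)\geq\tau$. The minimum is denoted by $\OPT$.
\end{problem}

For every fixed $\delta>0$, exponentially many queries are needed to guarantee value $(1/2+\delta)\tau$, whatever the cost \citep{feige,crawford}. One therefore looks for bicriteria algorithms, which approximate both the threshold and the cost. On a large data set, $U$ is read as a stream. The memory and the number of passes then matter as much as the number of queries.

\citet{crawford} gave such an algorithm, \textsc{Multi}. It reaches $(1-\epsilon)\tau/2$ with cost and memory $(1+\epsilon)(4/\epsilon^2+1)\OPT$ in about $\ln k/\ln(1+\epsilon)$ passes, where $k=\OPT/\min_uw(u)$. All three bounds diverge as the value approaches $\tau/2$. We show that none of them has to.

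\medskip
\textbf{Contributions.}
The main result is Theorem~\ref{thm:multi} on the algorithm \rmulti (Section~\ref{sec:multi}). Table~\ref{tab} compares it with earlier work. The algorithm is deterministic, runs in polynomial time, and is given no estimate of $\OPT$. Its cost and memory bounds do not depend on $\epsilon$, and $\epsilon=0$ is allowed. The memory is optimal up to a constant factor, since for $f(X)=|X|$ the output alone costs $\Omega(\OPT)$. For fixed $\epsilon>0$ the number of passes is optimal up to a factor $1+o(1)$, by a new lower bound (Theorem~\ref{thm:lower}).

\begin{table}[t]
\centering\small
\begin{tabular}{lcccc}
\toprule
& Value$/\tau$ & Cost$/\OPT$ & Memory$/\OPT$ & Passes\\
\midrule
\citet{crawford} & $(1-\epsilon)/2$ & $O(1/\epsilon^2)$ & $O(1/\epsilon^2)$ & $O(\ln(k)/\epsilon)$\\
\citet{fk} & $(1-\epsilon)/2$ & $O(1/\epsilon)$ & \multicolumn{2}{c}{offline}\\
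\citet{lz} & $(1-\epsilon)/2$ & $O(1/\epsilon)$ & \multicolumn{2}{c}{offline}\\
\midrule
Theorem~\ref{thm:multi}, $\epsilon=0$ & $1/2$ & $50$ & $55$ & $O(\ln k)$\\
Theorem~\ref{thm:multi}, fixed $\epsilon>0$ & $(1-\epsilon)/2$ & $50$ & $55$ & $(1+o(1))\frac{\ln k}{\ln\ln k}$\\
Theorem~\ref{thm:lower} (lower bound) & $\Omega(1)$ & any & $O(1)$ & $(1-o(1))\frac{\ln k}{\ln\ln k}$\\
\bottomrule
\end{tabular}
\caption{Guarantees for non-monotone SC. The offline results are stated by their authors for knapsack constrained maximization, and apply to SC by guessing the budget.}
\label{tab}
\end{table}

The algorithm \rsingle (Section~\ref{sec:single}) reaches the same value in one pass, at cost at most $98\,\OPT$. Like the algorithm \textsc{Single} of \citeauthor{crawford}, it takes an upper bound $B$ on $\OPT$. Its memory is at most $100B$, and at most $200$ times the optimal cost of the part of the stream read so far. The corresponding bounds for \textsc{Single} are larger by a factor of order $1/\epsilon^3$ times a logarithm.

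Both algorithms are built on the subroutine \relay. By itself, \relay is a single pass bicriteria algorithm for Knapsack Constrained Submodular Maximization (KCSM) with budget $\kappa$ (Section~\ref{sec:max}). It obtains half of the optimal value with cost $49\kappa$ and memory $50\kappa$.

Our concern is the order of growth of the streaming resources. The constants are not optimized, and no experiments are reported.

\medskip
\textbf{Definitions and Notation.}
1) We write $\Delta f(X,u)=f(X\cup\{u\})-f(X)$, $w(X)=\sum_{u\in X}w(u)$, and $[m]=\{1,\dots,m\}$.
2) We set $\wmin=\min_uw(u)$ and $k=\OPT/\wmin$. We assume $f(\emptyset)<\tau$, since otherwise $\emptyset$ is optimal. Thus $k\geq1$.
3) A \textit{pass} presents $U$ in an arbitrary order, which may change from pass to pass. A query may involve only stored elements and the element being read, and the output must consist of stored elements.
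4) As in \citet{crawford}, \textit{memory} is the largest total cost of the elements stored at one time. Our algorithms also keep $O(r)$ counters and labels per stored element, where $r$ is the parameter of Section~\ref{sec:relay}. It is $O(1/\epsilon)$ for $\epsilon>0$.

\section{Related Work}
\label{sec:related}
For unconstrained maximization of a non-negative submodular function, $1/2$ is the best constant possible with polynomially many queries \citep{feige}. It is attained by the randomized double greedy algorithm \citep{bfns15}, which was derandomized by \citet{bf}. When started from sets $X\subseteq Y$, double greedy earns an additional $(f(X)+f(Y))/4$. We need both of these terms.

Monotone SC goes back to \citet{wolsey}, and was studied in a stream by \citet{norouzi}. For non-monotone $f$, \citet{crawford} fills $O(1/\epsilon)$ disjoint sets by a threshold rule, as do \citet{alaluf}, and then maximizes $f$ over their union. \citet{cc} reach value $(1-\epsilon)\tau$, but need an exact maximization over $O(\OPT/\epsilon^2)$ stored elements. \citet{cw} show that a semi-streaming $O(\log n)$-approximation for set cover needs $\Omega(\log n/\log\log n)$ passes. That bound comes from having to cover nearly everything. Ours holds for any constant fraction of $\tau$, and comes from not knowing $\OPT$.

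Bicriteria algorithms for KCSM give bicriteria algorithms for SC \citep{iyer}. The best published budget violation that we know for the ratio $1/2-\epsilon$ is $O(1/\epsilon)$, due to \citet{fk}. \citet{lz} match it with $O(n\log(1/\epsilon)/\epsilon^2)$ queries, and also obtain the ratio $1/3-\epsilon$ with violation $12$. If no violation is allowed, \citet{hmm} show that the optimal single pass ratio for a cardinality constraint, with near-linear memory and polynomially many queries, is $4/9$. Their algorithm is randomized, and its memory grows with the accuracy.

Several ingredients of \relay have been used before. \citet{fk}, whose analysis is the closest to ours, start double greedy from a greedily built set $X$ and let the term $f(X)/4$ pay for discarded elements. A threshold proportional to the value collected so far, together with deletion of the oldest elements, is due to \citet{kuhnle}; see \citet{ck} for non-monotone functions. Placing an element in the best of several disjoint sets appears in \citet{han}, and a buffer of undecided elements appears in \citet{cgq}. Our rule for spreading an element over groups is a deterministic counterpart of sampling with probability inversely proportional to marginal gain, which \citet{ztg} use for robustness to deletions. The new point is that the term $f(Y)/4$ can pay for non-monotonicity, so that three disjoint sets do the work of $1/\epsilon$ of them.

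\section{Algorithms and Theoretical Guarantees}
\label{sec:theory}
The subroutine \relay is described first, followed by its uses for SC and KCSM. We begin with the limitation that sets the target for the number of passes. \citet{crawford} observed that one pass with memory $O(\OPT)$ is impossible, because the last element might form a solution by itself. The next theorem extends this observation to many passes. It is proven in the appendix.

\begin{theorem}
\label{thm:lower}
Fix $\beta\in(0,1]$ and $C\geq1$. Consider a possibly randomized streaming algorithm for SC, with unlimited queries, whose memory is at most $C\cdot\OPT$ on every instance and for every outcome of its random choices. There are instances with monotone $f$, unit costs and arbitrarily large $k=\OPT$ on which it needs $(1-o(1))\ln k/\ln\ln k$ passes to return a set of value at least $\beta\tau$. This holds even if all passes use the same order.
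\end{theorem}

Two known tools are used throughout. The first is Lemma~2.2 of \citet{bfns14}, which builds on \citet{feige}. It states that $\mathbb{E}[g(A)]\geq(1-p)g(\emptyset)$ if $g$ is non-negative and submodular and the random set $A$ contains each element with probability at most $p$. Taking $g(A)=f(Z\cup A)$ and $g(A)=f(Z\setminus A)$ gives the following form.

\begin{lemma}
\label{lem:avg}
Let $Z\subseteq U$, and suppose that each element lies in at most $t$ of the sets $A_1,\dots,A_m$. Then $\sum_if(Z\cup A_i)$ and $\sum_if(Z\setminus A_i)$ are both at least $(m-t)f(Z)$.
\end{lemma}

The second is a version of the deterministic double greedy algorithm of \citet{bf}. A proof of this exact form is included in the appendix.

\begin{lemma}
\label{lem:dg}
For an integer $r\geq4$ and sets $X\subseteq Y$, a deterministic polynomial-time procedure $\DG_r(X,Y)$ makes $O(r(|Y\setminus X|+1))$ queries to subsets of $Y$ and returns $S\subseteq Y$ such that
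$$4f(S)\geq(2-8/r)f(Z)+f(X)+f(Y)\qquad\text{whenever }X\subseteq Z\subseteq Y.$$
\end{lemma}

\subsection{The Algorithm \relay}
\label{sec:relay}
\relay takes a budget $\kappa>0$ and a parameter $\epsilon\in[0,1)$. It makes one pass and keeps a first-in first-out queue $Q$, whose cost between arrivals is at most $49\kappa$. The queue then has at most
$$R=\max\{50,\ \min\{n,\lceil49\kappa/\wmin\rceil\}\}$$
elements. Let $r=\lceil5/\epsilon\rceil$ if $\epsilon>0$, and $r=16R$ if $\epsilon=0$. Only the case $\epsilon=0$ needs $R$ in advance, and any integer upper bound may be used in its place.

There are $r$ \textit{groups}. Group $j$ consists of three disjoint subsets $S_{j,1},S_{j,2},S_{j,3}$ of $Q$. Different groups share elements, which is why the memory does not grow with $r$.

An element $u$ \textit{visits} the groups in order. Its \textit{gain} $a_j(u)$ in group $j$ is its largest marginal value to the three sets, or zero if all three are negative. The element stops as soon as its gains add up to more than $Gw(u)/(12\kappa)$, where $G$ is the total gain accepted so far. It then joins the corresponding sets and the back of the queue, and $p(u)$ records where it stopped. When it is pushed out of the queue, it leaves those sets and must earn a new place, starting from group $p(u)+1$. An element that runs out of groups is discarded.

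After the pass, the elements $H_j$ of the queue that have not reached group $j$ are still undecided for that group. Double greedy decides them. Pseudocode is given in Algorithms~\ref{alg:relay} and~\ref{alg:offer}.

\begin{algorithm}[t]
\caption{\relay}\label{alg:relay}
\textbf{Input}: $\kappa$, $\epsilon$\\
\textbf{Output}: $S\subseteq U$
\begin{algorithmic}[1]
\STATE $Q\gets$ empty queue, $G\gets0$, $S_{j,i}\gets\emptyset$ for $j\in[r]$, $i\in[3]$
\FOR{each $u$ in the stream with $w(u)\leq\kappa$}
  \STATE $p(u)\gets0$; \offer$(u)$
  \WHILE{$w(Q)>49\kappa$}
    \STATE remove the front element $v$ from $Q$ and from every $S_{j,i}$; \offer$(v)$\label{line:pop}
  \ENDWHILE
\ENDFOR
\FOR{$j\in[r]$, $i\in[3]$}
  \STATE $H_j\gets\{u\in Q:p(u)<j\}$, $X\gets S_{j,i}$, $Y\gets S_{j,i}\cup H_j$
  \STATE make $X$, $Y$ and $\DG_r(X,Y)$ candidates
  \STATE if $\epsilon=0$, also make $\DG_r(X\cup\{v\},Y)$ a candidate for each $v\in H_j$
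\ENDFOR
\STATE \textbf{return} a candidate of largest $f$ value
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{\offer$(u)$}\label{alg:offer}
\begin{algorithmic}[1]
\STATE $s\gets0$, $j\gets p(u)$
\WHILE{$j<r$ and $s\leq Gw(u)/(12\kappa)$}
  \STATE $j\gets j+1$
  \STATE $a_j(u)\gets\max\{0,\max_{i\in[3]}\Delta f(S_{j,i},u)\}$; $s\gets s+a_j(u)$\hfill($u$ visits group $j$)
\ENDWHILE
\IF{$s>Gw(u)/(12\kappa)$}
  \STATE for each $t$ with $p(u)<t\leq j$ and $a_t(u)>0$, add $u$ to one $S_{t,i}$ attaining $a_t(u)$
  \STATE $p(u)\gets j$; $G\gets G+s$; append $u$ to $Q$\hfill(the offer is accepted)
\ELSE
  \STATE discard $u$\hfill(the offer is rejected)
\ENDIF
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Guarantees of \relay}
Lemma~\ref{lem:res} bounds the resources of \relay, and Lemma~\ref{lem:val} bounds the value of its output. The main step between them is Lemma~\ref{lem:core}. We call the computation after the pass the \textit{final step}.

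\begin{lemma}
\label{lem:res}
\relay (i) returns a set of cost at most $49\kappa$; (ii) uses memory at most $50\kappa$; and (iii) makes $O(rn)$ queries during the pass and $\mathcal{T}(\kappa)$ queries in the final step, where $\mathcal{T}(\kappa)=O(R/\epsilon^2)$ if $\epsilon>0$ and $\mathcal{T}(\kappa)=O(R^4)$ if $\epsilon=0$.
\end{lemma}
\begin{proof}
An accepted offer has $s>0$ and therefore increases $p(u)$. A rejected element never returns. So each element is offered at most $r+1$ times, the loops terminate, and \emph{each element visits each group at most once}. A visit takes at most six queries. The final step calls $\DG_r$ at most $3r$ times if $\epsilon>0$ and at most $3r(R+1)$ times if $\epsilon=0$, with $O(rR)$ queries per call. This proves (iii).

Between arrivals only $Q$ is stored and $w(Q)\leq49\kappa$. An arrival adds at most $\kappa$, and the output is a subset of the final queue. This proves (i) and (ii).
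\end{proof}

\begin{lemma}
\label{lem:core}
Let $O\subseteq U$ satisfy $w(O)\leq\kappa$. At the end of the pass there are $j\in[r]$ and $i\in[3]$ for which $X=S_{j,i}$, $Z=S_{j,i}\cup(O\cap H_j)$ and $Y=S_{j,i}\cup H_j$ satisfy
\begin{equation}
\label{eq:core}
2f(Z)+\tfrac{49}{50}f(X)+f(Y)\geq2(1-1/r)f(O).
\end{equation}
\end{lemma}
\begin{proof}
Variables denote their values at the end of the pass unless stated otherwise. An accepted offer is \textit{live} until its element is removed on Line~\ref{line:pop}, and \textit{expired} from then on. Thus the last offer of each element is live or rejected, and all its earlier offers are expired. Define
$$O_j=O\setminus\{u\in Q:p(u)=j\}.$$
Consider the following sums of the gains $a_j(u)$ over visits to group $j$:
\begin{itemize}[noitemsep]
\item $g_j$, over the visits made in live offers;
\item $e_j$, over the visits made in expired offers;
\item $d_j$, over the visits made by elements of $O_j$ in their last offers.
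\end{itemize}
Then $\sum_j(g_j+e_j)=G$.

\begin{claim}
\label{clm}
$\sum_je_j\leq G/45$ and $\sum_jd_j\leq G/12$.
\end{claim}
\begin{proof}[Proof of Claim~\ref{clm}]
Let $E=\sum_je_j$, and assume that some offer has expired, since otherwise $E=0$. Offers expire in the order of their acceptance. Hence $E$ is the value that $G$ had just after accepting the offer that expired last. When that offer expired, the elements behind it in the queue had total cost more than $48\kappa$. Each such element $u$ had been accepted later, and its acceptance multiplied $G$ by at least
$$1+\frac{w(u)}{12\kappa}\geq\left(\frac{13}{12}\right)^{w(u)/\kappa},$$
where we use Bernoulli's inequality and $w(u)\leq\kappa$. Therefore $G\geq(13/12)^{48}E\geq2.6^4E\geq45E$.

Now consider the last offer of an element $u\in O$. If it was rejected, its gains sum to at most the threshold in force at that time. If it is live, the same is true once the gain in the last group $p(u)$ is left out, and $u\notin O_{p(u)}$. As $G$ never decreases, $u$ contributes at most $Gw(u)/(12\kappa)$ to $\sum_jd_j$. Summing over $O$ proves the second bound.
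\end{proof}

Fix a group $j$. Write $X_i=S_{j,i}$, $Z_i=X_i\cup(O\cap H_j)$ and $Y_i=X_i\cup H_j$, and note that $O\cap H_j\subseteq O_j$. Let $\widehat X_i\supseteq X_i$ consist of all elements ever added to $S_{j,i}$. We derive three inequalities.

First, list $X_i$ in the order of the visits to group $j$. An element removed from a group never re-enters it, so the predecessors of $u$ in this list were all in $S_{j,i}$ during the visit of $u$. By submodularity, the marginal value of $u$ to its predecessors is at least $a_j(u)$. Since $f(\emptyset)\geq0$,
\begin{equation}
\label{eq:gain}
\sum_{i=1}^3f(X_i)\geq g_j.
\end{equation}

Second, the sets $\widehat X_1,\widehat X_2,\widehat X_3,H_j$ are pairwise disjoint, because each element visits group $j$ at most once and the elements of $H_j$ have not visited it. Lemma~\ref{lem:avg} gives
$$f(O_j\cup\widehat X_1\cup H_j)+f(O_j\cup\widehat X_2)+f(O_j\cup\widehat X_3)\geq2f(O_j).$$
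The same holds with $H_j$ attached to $\widehat X_2$ or to $\widehat X_3$ instead. Adding the three versions yields
\begin{equation}
\label{eq:three}
\sum_{i=1}^3\left(2f(O_j\cup\widehat X_i)+f(O_j\cup\widehat X_i\cup H_j)\right)\geq6f(O_j).
\end{equation}

Third, let $V$ be $Z_i$ or $Y_i$, and let $W=(O_j\cup\widehat X_i)\setminus V$. No element of $W$ is in $H_j$. So each $u\in W$ has visited group $j$: either $u\in Q$ and $p(u)\geq j$, or $u$ was discarded after visiting all groups. Add the elements of $W$ to $V$ in the order of these visits. When $u$ is added, the current set contains every element of $\widehat X_i$ that visited earlier. It therefore contains $S_{j,i}$ as it was during the visit of $u$, and by submodularity $f$ grows by at most $a_j(u)$. If $u\in\widehat X_i\setminus X_i$, this gain is counted in $e_j$. If $u\in O_j$, it is counted in $e_j$ or in $d_j$. Hence $f(V\cup W)\leq f(V)+e_j+d_j$, that is,
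\begin{equation}
\label{eq:loss}
f(Z_i)\geq f(O_j\cup\widehat X_i)-e_j-d_j,\qquad
f(Y_i)\geq f(O_j\cup\widehat X_i\cup H_j)-e_j-d_j.
\end{equation}

Inequalities \eqref{eq:gain}, \eqref{eq:three} and \eqref{eq:loss} together give
$$\sum_{i=1}^3\left(2f(Z_i)+\tfrac{49}{50}f(X_i)+f(Y_i)\right)\geq6f(O_j)+\tfrac{49}{50}g_j-9e_j-9d_j.$$
Now sum over $j$. The sets $O\setminus O_j$ are disjoint, so $\sum_jf(O_j)\geq(r-1)f(O)$ by Lemma~\ref{lem:avg}. By Claim~\ref{clm}, the other terms on the right add up to at least
$$\left(\frac{49}{50}\cdot\frac{44}{45}-\frac{9}{45}-\frac{9}{12}\right)G\geq0.$$
The left side of \eqref{eq:core} therefore averages at least $6(r-1)f(O)/(3r)$ over the $3r$ pairs $(j,i)$.
\end{proof}

\begin{lemma}
\label{lem:val}
For every $\epsilon\in[0,1)$, the output $S$ of \relay satisfies $f(S)\geq(1-\epsilon)f(O)/2$ for all $O\subseteq U$ with $w(O)\leq\kappa$.
\end{lemma}
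\begin{proof}
Take $X\subseteq Z\subseteq Y$ from Lemma~\ref{lem:core}. If $\epsilon>0$, then Lemma~\ref{lem:dg} and \eqref{eq:core} give
$$4f(S)\geq(1-4/r)\bigl(2f(Z)+f(X)+f(Y)\bigr)\geq2(1-5/r)f(O)\geq2(1-\epsilon)f(O).$$

Let $\epsilon=0$, so that $r=16R$, and suppose that $f(S)<f(O)/2$. Since $X$ and $Y$ are candidates, both have value below $f(O)/2$. Then \eqref{eq:core} gives $2f(Z)\geq(1-2/r)f(O)$, and so $f(Z)\geq f(O)/4$. Let $X'$ have the largest value among $X$ and the sets $X\cup\{v\}$ with $v\in Z\setminus X$. By submodularity, $|Z\setminus X|\leq R$ and $R\geq50$,
$$f(X')\geq f(X)+\frac{f(Z)-f(X)}{R}\geq\frac{49}{50}f(X)+\frac{16}{r}f(Z).$$
It follows that
\begin{align*}
4f(S)&\overset{(a)}{\geq}(2-8/r)f(Z)+f(X')+f(Y)\\
&\overset{(b)}{\geq}2(1-1/r)f(O)+(8/r)f(Z)\\
&\overset{(c)}{\geq}2f(O),
\end{align*}
where (a) is Lemma~\ref{lem:dg} for the candidate $\DG_r(X',Y)$; (b) uses the bound on $f(X')$ and \eqref{eq:core}; and (c) uses $f(Z)\geq f(O)/4$. This contradicts $f(S)<f(O)/2$.
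\end{proof}

\subsection{The Algorithm \rmulti}
\label{sec:multi}
Call a set \textit{good} if its value is at least $(1-\epsilon)\tau/2$. By Lemma~\ref{lem:val}, a run of \relay with budget $\kappa$ either returns a good set or proves that $\OPT>\kappa$. Raising the budget by the factor $\mu=50/49$ after each failure solves SC in $O(1+\ln k)$ passes. To match Theorem~\ref{thm:lower}, most passes must raise the lower bound on $\OPT$ by much more than a constant factor, without using more memory.

\rmulti keeps a lower bound $b\leq\OPT$ and works in \textit{epochs}. Epoch $t$ multiplies $b$ by
$$\rho_t=\text{the least integer power of $\mu$ that is at least }\max\{3,\ t/\ln^2(t+1)\}.$$
It first tries to do so in a single \textit{probe} pass. The probe applies the threshold rule of \citet{crawford} to $\ell=\lceil4/\epsilon\rceil$ disjoint sets $A_1,\dots,A_\ell$, with two changes: it may add cost at most $b$, and the sets are kept from one epoch to the next. Let $A=\bigcup_jA_j$. In epoch $t$, an element $u\notin A$ is \textit{eligible} if
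$$w(u)\leq\rho_tb\qquad\text{and}\qquad\Delta f(A_j,u)\geq\frac{\epsilon\tau}{4\rho_tb}\,w(u)\ \text{ for some }j\in[\ell].$$
To \textit{insert} $u$ is to add it to one such $A_j$.

If the probe runs out of room, the epoch is \textit{slow} and falls back on \relay. Every slow epoch adds a definite amount of value to the sets $A_j$, so there are few slow epochs. Pseudocode is given in Algorithm~\ref{alg:multi}. For $\epsilon=0$, Lines~\ref{line:probe}, \ref{line:fetch} and~\ref{line:test} are omitted, $A$ is empty, and every epoch is slow.

\begin{algorithm}[t]
\caption{\rmulti}\label{alg:multi}
\textbf{Input}: $\tau$, $\epsilon$\\
\textbf{Output}: $S\subseteq U$
\begin{algorithmic}[1]
\STATE find $n$ and $\wmin$ in one pass; $b\gets\wmin$; $A_j\gets\emptyset$ for all $j$
\FOR{$t=1,2,\dots$}
  \STATE make a pass, inserting each eligible element as long as the cost $c$ inserted in this pass stays at most $b$; at the first eligible $u$ with $c+w(u)>b$, end the pass without inserting $u$ and declare the epoch slow\label{line:probe}
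  \IF{the epoch is slow}
    \FOR{$\kappa=\mu b,\mu^2b,\dots,\rho_tb$}
      \STATE $S\gets\relay(\kappa,\epsilon)$; if $S$ is good, \textbf{return} $S$, and otherwise discard it\label{line:run}
    \ENDFOR
    \STATE make a pass and insert one eligible $u$ with $c+w(u)>b$\label{line:fetch}
  \ENDIF
  \STATE if one of $A_1,\dots,A_\ell,\DG_{2\ell}(\emptyset,A)$ is good, \textbf{return} it\label{line:test}
  \STATE $b\gets\rho_tb$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Theoretical Guarantees of \rmulti}
\begin{theorem}
\label{thm:multi}
Let $\epsilon\in[0,1)$ and $K=\min\{n,k\}$. On every instance of SC, the deterministic algorithm \rmulti:
\begin{itemize}[noitemsep]
\item[(i)] returns a set $S$ with $f(S)\geq(1-\epsilon)\tau/2$ and $w(S)\leq50\,\OPT$;
\item[(ii)] makes $O(1+\ln k)$ passes, with a constant independent of $\epsilon$, and for each fixed $\epsilon>0$ makes at most $(1+o(1))\ln k/\ln\ln k$ passes as $k\to\infty$;
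\item[(iii)] uses memory at most $55\,\OPT$;
\item[(iv)] makes $O(n/\epsilon+K/\epsilon^2)$ queries per pass if $\epsilon>0$, and $O(nK+K^4)$ if $\epsilon=0$, including the queries made between passes.
\end{itemize}
\end{theorem}
\begin{proof}
Call an epoch \textit{complete} if the algorithm does not return during it. We first show that every epoch starts with
\begin{equation}
\label{eq:inv}
b\leq\OPT\qquad\text{and}\qquad w(A)\leq2b.
\end{equation}
This is true for the first epoch. Suppose that it holds for a complete epoch $t$. The probe adds cost at most $b$ and Line~\ref{line:fetch} adds at most $\rho_tb$, so the epoch ends with $w(A)\leq3b+\rho_tb\leq2\rho_tb$. It remains to show that $\OPT>\rho_tb$.

If the epoch is slow, this holds because \relay failed with budget $\rho_tb$. Note also that Line~\ref{line:fetch} does find an element, since the one that ended the probe still qualifies.

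If the epoch is not slow, suppose that an optimal solution $O$ has $w(O)\leq\rho_tb$. No element of $O\setminus A$ was eligible when the probe read it. By Lemma~\ref{lem:avg}, some $j$ has $f(O\cup A_j)\geq(1-\epsilon/4)\tau$ after the probe. By submodularity,
$$f(A_j\cup(O\cap A))\geq f(O\cup A_j)-\sum_{u\in O\setminus A}\frac{\epsilon\tau}{4\rho_tb}\,w(u)\geq(1-\epsilon/2)\tau.$$
By Lemma~\ref{lem:dg}, the set $\DG_{2\ell}(\emptyset,A)$ then has value at least $(1-\epsilon/2)^2\tau/2$. It is good, which contradicts the completeness of the epoch. This proves \eqref{eq:inv}. Since $b$ at least triples in each complete epoch, there are at most $1+\log_3k$ epochs.

Every budget on Line~\ref{line:run} is $\mu$ times either $b$ or a budget that has failed, so $\kappa\leq\mu\OPT$. By Lemma~\ref{lem:res}, a set returned on that line costs at most $49\mu\OPT=50\,\OPT$. After a probe we have $w(A)\leq3b\leq3\,\OPT$. Line~\ref{line:fetch} is reached only if $\rho_tb<\OPT$, and after it $w(A)\leq2\rho_tb\leq2\,\OPT$. So a set returned on Line~\ref{line:test} costs at most $3\,\OPT$. Only good sets are returned, which proves (i). The memory is at most $(50\mu+3)\OPT\leq55\,\OPT$, which proves (iii).

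Each run of \relay has $R=O(K)$. Each of Lines~\ref{line:probe}, \ref{line:fetch} and~\ref{line:test} makes $O(n/\epsilon)$ queries. So (iv) follows from Lemma~\ref{lem:res}.

We turn to (ii). The budgets tried are distinct numbers of the form $\mu^i\wmin\leq\mu\OPT$ with $i\geq1$, and each epoch makes at most two passes besides its runs of \relay. This gives the bound $O(1+\ln k)$.

Now fix $\epsilon>0$, and let $T$ be the largest integer with $\prod_{t<T}\rho_t\leq k$. By \eqref{eq:inv} there are at most $T$ epochs. Since $\ln\rho_t=\ln t-2\ln\ln(t+1)+O(1)$, we have $\ln k=(1+o(1))T\ln T$, and thus
$$T=(1+o(1))\frac{\ln k}{\ln\ln k}.$$
Let $\rho^*=\max_{t\leq T}\rho_t=O(T/\ln^2T)$. The sum $\sum_jf(A_j)$ is non-negative and never decreases. A complete slow epoch inserts cost more than $b$, so it raises this sum by at least $\epsilon\tau/(4\rho^*)$. After a complete epoch no $A_j$ is good, so the sum is below $\ell\tau/2$. The number of slow epochs is therefore at most
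$$1+\frac{2\ell\rho^*}{\epsilon}=O\left(\frac{T}{\epsilon^2\ln^2T}\right).$$
A slow epoch makes at most $1+\log_\mu\rho^*=O(\ln T)$ passes after its probe. The total number of passes is at most $1+T+O(T/(\epsilon^2\ln T))=(1+o(1))T$.
\end{proof}

We do not know whether $o(\ln k)$ passes are also enough for $\epsilon=0$ with polynomially many queries.

\subsection{The Algorithm \rsingle}
\label{sec:single}
When the stream can be read only once, memory $O(\OPT)$ is out of reach. We then follow the scheme of \textsc{Single} \citep{crawford}, which takes a bound $B\geq\OPT$ and compares its memory with the optimum of the prefix read so far.

\rsingle runs copies of \relay side by side, with budgets $B,B/2,B/4,\dots$. The copy with budget $\kappa$ is created when the first element of cost at most $\kappa$ arrives; it would have ignored all earlier elements. After each arrival, every running copy performs its final step, which does not change its state. If some copies produce a good set, let $\kappa$ be the smallest of their budgets. The set of that copy replaces any previously saved set, and all copies with budget at least $\kappa$ are deleted permanently. The output is the set saved at the end of the stream. For $\epsilon=0$, an upper bound on $n$ or a lower bound on $\wmin$ must be known in order to set $R$.

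\subsubsection{Theoretical Guarantees of \rsingle}
The following theorem is proven in the appendix. In it, $r$ is the parameter of the copy with budget $B$, and $\mathcal{T}$ is as in Lemma~\ref{lem:res}.

\begin{theorem}
\label{thm:single}
Let $\epsilon\in[0,1)$ and $B\geq\OPT$. In one pass, \rsingle:
\begin{itemize}[noitemsep]
\item[(i)] returns a set $S$ with $f(S)\geq(1-\epsilon)\tau/2$ and $w(S)\leq98\,\OPT$;
\item[(ii)] uses memory at most $100B$;
\item[(iii)] makes $O\bigl(n(r+\mathcal{T}(B))\ln(2B/\wmin)\bigr)$ queries;
\item[(iv)] uses memory at most $200\,\OPT_i$ once the first $i$ elements have been processed, whenever SC restricted to these elements is feasible with optimal cost $\OPT_i$.
\end{itemize}
\end{theorem}

\subsection{The Algorithm \relay for KCSM}
\label{sec:max}
In the maximization counterpart of SC, the budget is part of the input.
\begin{problem}[KCSM]
Given $f$ and $w$ as in SC and a budget $\kappa$, maximize $f(X)$ subject to $w(X)\leq\kappa$.
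\end{problem}
The algorithm \textsc{SingleMax} of \citet{crawford} runs one filter for each guess of the optimal value. \relay needs no such guess, because its threshold follows $G$. A single run is enough.

\subsubsection{Theoretical Guarantees for KCSM}
\begin{theorem}
\label{thm:max}
Let $\epsilon\in[0,1)$, and let $O$ be an optimal solution of an instance of KCSM. In one pass, \relay:
\begin{itemize}[noitemsep]
\item[(i)] returns a set $S$ with $f(S)\geq(1-\epsilon)f(O)/2$ and $w(S)\leq49\kappa$;
\item[(ii)] uses memory at most $50\kappa$;
\item[(iii)] makes $O(n/\epsilon+R/\epsilon^2)$ queries if $\epsilon>0$, and $O(nR+R^4)$ queries if $\epsilon=0$.
\end{itemize}
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:res} and~\ref{lem:val}.
\end{proof}
Since $R=O(n)$, the number of queries for $\epsilon>0$ is $O(n/\epsilon^2)$. Theorem~\ref{thm:max} thus improves on both the violation $O(1/\epsilon)$ and the $O(n\log(1/\epsilon)/\epsilon^2)$ queries of the offline algorithm of \citet{lz}.

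\appendix
\section{Additional Content to Section~\ref{sec:theory}}

\subsection{Omitted Lemmas and Proofs}
The proof of Lemma~\ref{lem:dg} uses the linear program of \citet{bf}. The number of states is held at $r$ by rounding the fractional coordinates of its solution.

\begin{proof}[Proof of Lemma~\ref{lem:dg}]
Keep $r$ pairs $X_c\subseteq Y_c$, $c\in[r]$, all initially equal to $(X,Y)$. Process the elements $u\in Y\setminus X$ one at a time. Let
$$a_c=\Delta f(X_c,u),\qquad b_c=f(Y_c\setminus\{u\})-f(Y_c).$$
Submodularity gives $a_c+b_c\geq0$. Consider the vectors $z\in[0,1]^r$ with $z_c=1$ whenever $b_c\leq0$, with $z_c=0$ whenever $a_c\leq0<b_c$, and with
\begin{equation}
\label{eq:lp}
\sum_c\bigl(z_ca_c+(1-z_c)b_c\bigr)\geq2\max\Bigl\{\sum_c(1-z_c)a_c,\ \sum_cz_cb_c\Bigr\}.
\end{equation}
The coordinates that are not fixed have $a_c,b_c>0$. Setting them to $a_c/(a_c+b_c)$ satisfies both linear inequalities in \eqref{eq:lp} term by term: for these coordinates because $a_c^2+b_c^2\geq2a_cb_c$, and for the fixed ones because the left term is non-negative and the right terms are non-positive. So these vectors form a non-empty polytope.

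Choose a vertex $z$ of this polytope. It has at most two fractional coordinates, and we call $u$ \textit{exceptional} for these indices $c$. If $z_c=1$, add $u$ to $X_c$. If $z_c=0$, remove $u$ from $Y_c$. If $u$ is exceptional for $c$, add it when $a_c\geq b_c$ and remove it otherwise. In all cases $f(X_c)+f(Y_c)$ grows by at least $z_ca_c+(1-z_c)b_c$. At the end $X_c=Y_c$, and we return the best of these $r$ sets. Each element takes $O(r)$ queries.

Fix $Z$ with $X\subseteq Z\subseteq Y$. Among the elements exceptional for $c$, let $B_c^+$ contain those that were added and $B_c^-$ those that were removed. Let $Z_c=(Z\setminus B_c^-)\cup B_c^+$. Submodularity, applied to $Z_c$ and $Z$, gives
$$f(Z_c)\geq f(Z\cup B_c^+)+f(Z\setminus B_c^-)-f(Z).$$
Each element is exceptional for at most two indices, so Lemma~\ref{lem:avg} yields $\sum_cf(Z_c)\geq(r-4)f(Z)$.

Follow the sets $W_c=(Z_c\cup X_c)\cap Y_c$ through the run, and consider the step for $u$. If $u$ is not exceptional for $c$, then by submodularity $f(W_c)$ falls by at most $(1-z_c)a_c$ when $u\in Z$, and by at most $z_cb_c$ when $u\notin Z$. If $u$ is exceptional for $c$, then $W_c$ does not change, and the same bounds hold because $a_c,b_c>0$. By \eqref{eq:lp}, the quantity
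$$\sum_c\bigl(2f(W_c)+f(X_c)+f(Y_c)\bigr)$$
never decreases. Initially $W_c=Z_c$, so it is at least $2(r-4)f(Z)+r(f(X)+f(Y))$. At the end $W_c=X_c=Y_c$, so it is at most $4rf(S)$.
\end{proof}

\subsection{Limitations of Low Memory Algorithms for SC}
An algorithm that has only evaluated small sets cannot rule out a cheap solution at the end of the stream. It must keep its memory small until the pass is almost over, and by then few elements remain.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $C$ is an integer. For an integer $P\geq2$, let
$$\tau=\lceil(P+2)/\beta\rceil,\qquad D=(C+2)\tau,\qquad n=\tau D^P.$$
Give all $n$ elements unit cost, fix their order, and define the monotone submodular function
$$f(S)=\sum_{i=0}^{P-1}\min\left\{\frac{|S|}{D^i},1\right\}+\frac{|S|}{D^P}.$$
Then $k=\OPT=(\tau-P)D^P$. Hence $\ln k=P\ln P+O(P)$, and $P=(1+o(1))\ln k/\ln\ln k$ as $P\to\infty$. A set with at most $D^P$ elements has value at most $P+1<\beta\tau$.

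Fix the random choices of the algorithm. It is enough to prove, for $i=0,\dots,P$, that fewer than $D^i$ elements are stored at all times before pass $i+1$ begins. This is clear for $i=0$.

Suppose that it holds for some $i<P$ and that pass $i+1$ takes place. Let $M$ be the set stored at the start of that pass, so that $|M|<D^i$. Let $Z$ consist of the last $\tau D^i$ elements of the stream that are not in $M$. Obtain $f'$ from $f$ by replacing the term $\min\{|S|/D^i,1\}$ with
$$\min\left\{\frac{|S\setminus Z|}{D^i},1\right\}+\frac{|S\cap Z|}{D^i}.$$
The function $f'$ is monotone and submodular. It satisfies $f'(Z)\geq\tau$, so its optimal cost for the threshold $\tau$ is at most $\tau D^i$. Moreover, $f'(S)=f(S)$ whenever $|S|\leq D^i$ or $S\cap Z=\emptyset$.

Every query made before pass $i+1$ has at most $D^i$ elements. Every query made in pass $i+1$ before the first element of $Z$ is read avoids $Z$. Up to that moment, the runs on $f$ and on $f'$ are therefore identical. The memory bound for $f'$ shows that at most $C\tau D^i$ elements are stored at any time until then. From that moment on, at most $|Z|+|M|<(\tau+1)D^i$ elements remain in the pass. So the number of stored elements stays below $(C\tau+\tau+1)D^i\leq D^{i+1}$ until the next pass begins. This completes the induction.
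\end{proof}

\subsection{The Algorithm \rsingle}
\begin{proof}[Proof of Theorem~\ref{thm:single}]
A running copy with budget $\kappa$ stores cost at most $50\kappa$. A saved set costs at most $49\kappa$, where $\kappa$ is the budget of the deleted copy that produced it. Summing over the budgets $B,B/2,\dots$ gives (ii). At most $\log_2(2B/\wmin)$ copies are ever created, and each performs at most $n$ final steps. So (iii) follows from Lemma~\ref{lem:res}.

Suppose that the first $i$ elements form a feasible instance. If $\OPT_i>B$, then (iv) follows from (ii). Otherwise let $\kappa^*$ be the smallest of $B,B/2,\dots$ that is at least $\OPT_i$, so that $\kappa^*<2\,\OPT_i$. An optimal solution of the prefix is non-empty, so the copy with budget $\kappa^*$ has been created by the $i$th arrival. Either that copy was deleted earlier, or it produces a good set after this arrival, by Lemma~\ref{lem:val} applied to the prefix.

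In both cases, from then on the saved set comes from a budget at most $\kappa^*$, and all running copies have smaller budgets than that one. The memory is thus at most $100\kappa^*\leq200\,\OPT_i$, which proves (iv). For $i=n$ we have $\OPT_n=\OPT\leq B$. The output is then good and costs at most $49\kappa^*\leq98\,\OPT$, which proves (i).
\end{proof}

\end{document}
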